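\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}~}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tv}{\mathrm{d}_{\mathsf{TV}}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
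\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Convex Partitions Are Universal:\\ Hardness and Characterizations for Coarse Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coarse sample reveals only the cell of a partition in which a hidden point lies. For estimating the mean of a Gaussian with identity covariance, convexity of the cells has been regarded as the condition that makes the problem tractable. Fotakis et al.\ \cite{FKKT21} proved hardness for non-convex cells. For convex cells, Kalavasis et al.\ \cite{KMZZZ26} recently characterized identifiability by ``slabs'' and gave a polynomial-time algorithm. Their arguments use cells of positive volume, whereas the model also covers real-valued observations, whose cells have lower dimension.

We show that, in this generality, convexity is no restriction: every efficiently computable coarsening can be simulated by a partition into convex polyhedra, with polynomial overhead and exponentially small error. Consequently, mean estimation is $\NP$-hard under randomized reductions, even for a known convex partition of $\R^d$ that preserves a $1-d^{-\Omega(1)}$ fraction of the total variation distance between every two identity-covariance Gaussians. The slab characterization and the polynomial sample bound for unknown partitions both fail already in $\R^3$.

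We then show that the likelihood is log-concave at every noise level exactly when volume is spread log-concavely along the cells. This holds for the choices of any agent who maximizes a utility that is affine in the hidden point. Under this condition the slab characterization is valid, and the mean can be estimated in polynomial time given a sampler for the conditional law on each cell.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

Many measurements locate a quantity only up to a set. A rounded reading places it in a box, and a choice from a finite menu places the chooser's preferences in a polyhedron. When the measurement is itself a real number, the set typically has volume zero. A bearing places a target on a ray. A chosen consumption bundle, or the equilibrium of a game, places the payoffs on an affine subspace, through the first-order conditions. All these sets are convex. This paper asks how much that helps in the basic case of \emph{Gaussian mean estimation}.

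\paragraph{Problem Setup.}
Fix a partition $\cP$ of $\R^d$, whose members we call cells. Nature draws $x\sim\cN(\mu^\star,I)$ and shows the learner the cell $P(x)$ containing $x$. From independent observations of this kind, the learner has to estimate $\mu^\star$. The partition is $\alpha$-information preserving if it shrinks the total variation distance between $\cN(\mu^\star,I)$ and any $\cN(\mu,I)$ by a factor no smaller than $\alpha$.

\paragraph{Prior Results for Convex Partitions.}
Fotakis, Kalavasis, Kontonis, and Tzamos \cite{FKKT21} showed that fitting the observations is $\NP$-hard for general partitions, and that convex cells give a concave log-likelihood. Kalavasis, Mehrotra, Zampetakis, Zhou, and Zhu \cite{KMZZZ26} asked which convex partitions are identifiable, and whether a statistical-to-computational gap can occur for them. Their Theorem~3.1 states that identifiability fails only when almost all cells are slabs in a common direction. Their Theorem~3.2 gives an efficient algorithm for an unknown convex partition, using $\poly(d,D,1/\alpha,1/\eps)$ samples when $\norm{\mu^\star}_2\le D$.

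\paragraph{Cells of Lower Dimension.}
Both papers allow a continuum of cells. The first says so explicitly and gives the output of a ReLU layer as an example. The second discusses a partition into lines after its Theorem~3.1, and treats lower-dimensional cells in its Appendix~D. The proofs, however, work with the Gaussian mass of a cell. This is appropriate for countable partitions, and it adapts to families of parallel cells such as those of the ReLU. In general, the likelihood of a cell of volume zero also contains a Jacobian, which records how the neighboring cells spread apart. Two questions therefore remain.
\begin{itemize}[leftmargin=26pt]
\item[\textbf{Q1.}] Which estimation problems can arise from convex partitions?
\item[\textbf{Q2.}] Does every information-preserving convex partition admit efficient estimation? If not, which hypothesis should replace convexity?
\end{itemize}

\paragraph{Our Contributions.}
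The answer to Q1 is that essentially all of them can.
\begin{itemize}[leftmargin=*]
\item[$\blacktriangleright$] \textbf{Universality (Theorem~\ref{thm:univ}):} For every statistic computed by a circuit, we build a partition into convex polyhedra that reveals this statistic, some independent auxiliary coordinates, and nothing else. The error is exponentially small, and both conversions run in polynomial time.
\item[$\blacktriangleright$] \textbf{Hardness (Theorem~\ref{thm:hard}):} Unless $\NP=\RP$, no efficient algorithm estimates the mean from convex partitions to within $D/10$. This holds even if the partition is known and $\alpha=1-d^{-\Omega(1)}$ at every mean.
\item[$\blacktriangleright$] \textbf{Unconditional Obstructions (Theorems~\ref{thm:ident} and~\ref{thm:unknown}):} In $\R^3$, identifiability can fail without slabs, and an unknown convex partition can require $e^{\Omega(1/\alpha^2)}$ samples.
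\item[$\blacktriangleright$] \textbf{Log-Concave Partitions (Theorems~\ref{thm:lc} and~\ref{thm:alg}):} We characterize the convex partitions whose likelihood is log-concave at all noise levels, and extend the slab characterization and the algorithm to them.
\end{itemize}
Our negative results need uncountably many cells. They do not contradict \cite{FKKT21,KMZZZ26} for countable partitions, which are a special case of our positive results.

\paragraph{Universality Techniques.}
A hyperplane can only test an affine function of the hidden point. We show that a partition into skew affine subspaces can \emph{multiply}: it can reveal a single random sign whose mean is the product of two hidden coordinates. Products suffice to manufacture hidden random bits and to reveal their parities. We then run a secure computation inside the partition, so that each cell is a transcript that discloses only the output of the circuit.

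\paragraph{Characterization Techniques.}
We obtain slabs from an independence argument that needs no variance reduction inequality. Log-concavity for optimizing agents follows from the displacement convexity of entropy. Section~\ref{sec:overview} describes the ideas in more detail.

\subsection{Related Works}

\paragraph{Learning from Coarse Data.}
The statistical theory of coarsening was developed by Heitjan and Rubin \cite{HR91}. It is known that the reference measure on a cell matters in continuous sample spaces \cite{JK95,GLR97}; we study the computational effect of this. The closest works are \cite{FKKT21,KMZZZ26}. The hardness proof of \cite{FKKT21} uses non-convex cells and concerns fitting the observed distribution. Self-selection was treated as non-convex coarsening in \cite{KMZ25}.

\paragraph{Geometry of Convex Partitions.}
The partition in Theorem~\ref{thm:ident}(a) is the classical fibration of $\R^3$ by skew lines \cite{OT13}. Larman \cite{Lar71} showed that volume can behave wildly along disjoint segments. In the other direction, the conditional measures of needle decompositions are log-concave \cite{Kla17}, and those on the faces of a convex function are absolutely continuous \cite{CD10}.

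\paragraph{Randomized Encodings.}
In cryptographic terms, Theorem~\ref{thm:univ} gives every circuit a randomized encoding \cite{IK00,AIK06} with convex fibers. We evaluate gates with a variant of Beaver's triples \cite{Bea91}. To turn coins into a Gaussian we use the Poisson device from exact simulation \cite{BPR06,DHKN17}.

\section{Preliminaries}

\paragraph{Notation.}
\begin{itemize}[leftmargin=*]
\item[$\blacktriangleright$] \textbf{Gaussians.} The density of $\cN(0,\sigma^2I)$ is $\varphi_\sigma$, and $\varphi=\varphi_1$. If $\norm{\mu-\mu'}_2=r$, then $\tv(\cN(\mu,I),\cN(\mu',I))=\Delta(r):=2\Phi(r/2)-1$. The function $\Delta$ is concave on $[0,\infty)$, and $\frac13\min\{1,r\}\le\Delta(r)\le\min\{1,r\}$.
\item[$\blacktriangleright$] \textbf{Random Variables.} We write $X\approx_\eps Y$ if the laws of $X$ and $Y$ are within $\eps$ in total variation. A \emph{coin} is a random variable with values $\pm1$.
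\item[$\blacktriangleright$] \textbf{Rounding.} We set $[y]_h=h\lfloor y/h\rfloor$ coordinatewise. The fixed-point representation $\langle y\rangle_b$ is $[y]_{2^{-b}}$ with each coordinate clipped to $[-2^b,2^b]$.
\item[$\blacktriangleright$] \textbf{Sets.} A set is a \emph{slab} in direction $v$ if it is invariant under translation by $\R v$. A \emph{polyhedron} is defined by finitely many linear equations and strict or weak linear inequalities.
\end{itemize}

\subsection{The Coarse Observations Model}

A partition $\cP$ consists of the fibers of a Borel map $T$ from $\R^d$ to a standard Borel space. We call $T(x)$ the \emph{label} of the cell $P(x)$, and identify the two when $\cP$ is known. The partition is \emph{convex} if all its cells are.

\begin{definition}[Coarse Samples and Information Preservation \cite{FKKT21,KMZZZ26}]
Let $\cN_\cP(\mu,\Sigma)$ be the law of $T(x)$ for $x\sim\cN(\mu,\Sigma)$. The mean $\mu^\star$ is \emph{identifiable} if $\cN_\cP(\mu,I)\ne\cN_\cP(\mu^\star,I)$ for all $\mu\neq\mu^\star$. The partition is \emph{$\alpha$-information preserving} at $\mu^\star$ if
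\[
\tv\big(\cN_\cP(\mu,I),\cN_\cP(\mu^\star,I)\big)\ge\alpha\,\Delta(\norm{\mu-\mu^\star}_2)\qquad\text{for all }\mu\in\R^d.
\]
\end{definition}

Let $q=\cN_\cP(0,I)$, and let $\gamma_y$ be the conditional law of $x\sim\cN(0,I)$ given $T(x)=y$. The \emph{cell measure} $\lambda_y=\gamma_y/\varphi$ is concentrated on the cell with label $y$, and $\int\lambda_y\,q(dy)$ is Lebesgue measure. Hence the density of $\cN_\cP(\mu,\sigma^2I)$ with respect to $q$ is the likelihood
\[
L_{y,\sigma}(\mu)=\int\varphi_\sigma(x-\mu)\,\lambda_y(dx),\qquad L_y:=L_{y,1}.
\]
For almost every $y$, the function $(1+\norm{x}_2)^{-d-1}$ is $\lambda_y$-integrable, so $L_{y,\sigma}(\mu)$ is finite, positive, and smooth in $(\mu,\sigma)$. The conditional law of $x\sim\cN(\mu,I)$ given $y$ is
\[
\cN(\mu,I\mid y)=\varphi(x-\mu)\,\lambda_y(dx)/L_y(\mu).
\]
On a cell of positive volume, $\lambda_y$ is a multiple of Lebesgue measure. For the partition into rays from the origin, it is a multiple of $r^{d-1}dr$.

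\paragraph{Model of Computation.}
When there are uncountably many cells, labels contain real numbers, as they already do for exact samples. Algorithms read their binary digits on demand. We call a partition into polyhedra \emph{explicit} if it comes with two polynomial-time procedures. One computes the label of a rational point. The other computes, from a label, the constraints defining the cell, to any requested precision.

\section{Our Results}\label{sec:results}

\subsection{Universality of Convex Partitions}

Consider any statistic of the form $S(y)=C(\langle y\rangle_b)$, where $y\in\R^n$ and $C$ is a Boolean circuit. Its size $|C|$ includes the input gates. The fibers of $S$ may have any shape. Our main theorem, proved in Appendix~\ref{app:univ}, replaces them by convex ones.

\begin{theorem}[Universality]\label{thm:univ}
Let $S$ be as above, and let $R$, $\kappa$, and $1/\eta$ be positive integers. In time $\poly(|C|,R,\kappa,1/\eta)$ one can construct an explicit partition $\cP$ of $\R^d=\R^n\times\R^m$ into convex polyhedra, a mesh $0<h\le2^{-\kappa}/d$, and randomized polynomial-time algorithms $\Dec$ and $\Sim$ with the following properties.

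Each point $(t,w)$ with $\norm{t}_\infty\ge R$ is a cell by itself. For every $t$ with $\norm{t}_\infty<R$ and every $\nu\in\R^m$, let $w\sim\cN(\nu,I)$ and $g\sim\cN(0,I_n)$ be independent, and put $Y=(S(t+\eta g),[w]_h)$. Then
\[
\Dec\big(P(t,w)\big)\approx_{2^{-\kappa}}Y\qquad\text{and}\qquad\Sim(Y)\approx_{2^{-\kappa}}P(t,w).
\]
\end{theorem}

To interpret this, let $(t,w)\sim\cN((\theta,\nu),I)$ with $\theta$ well inside the cube $(-R,R)^n$. Then $t+\eta g\sim\cN(\theta,(1+\eta^2)I)$, and $w$ carries no information about $\theta$. Up to a known rescaling, learning $\theta$ from the convex partition is thus the same problem as learning it from $S$, both statistically and computationally.

\subsection{Hardness of Mean Estimation from Convex Partitions}

\begin{theorem}[Hardness]\label{thm:hard}
There is a constant $c>0$ such that, unless $\NP=\RP$, no randomized algorithm solves the following problem in time $\poly(d,D)$. The input is an explicit convex partition $\cP$ of $\R^d$ that is $(1-d^{-c})$-information preserving at \emph{every} point of $\R^d$, a bound $D\ge\norm{\mu^\star}_2$, and access to samples from $\cN_\cP(\mu^\star,I)$. With probability $2/3$, the output $\widehat\mu$ must satisfy $\norm{\widehat\mu-\mu^\star}_2\le D/10$. This remains true if $D\ge1$ is assumed.
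\end{theorem}

The proof is in Appendix~\ref{app:hard}. We add three remarks.
\begin{enumerate}[leftmargin=*]
\item This is a statistical-to-computational gap. Since $\cP$ is known, minimum-distance estimation over a net \cite{DL01} reaches error $\eps<1$ with $O(d\log(2D/\eps)/\eps^2)$ samples.
\item The cell measures of our instances are explicit products of quadratic polynomials. Knowing the Jacobians therefore does not help.
\item The running time in \cite{KMZZZ26} is stated in terms of the bit complexity of the observed cells, which is infinite for real labels. So Theorem~\ref{thm:hard} does not contradict that time bound. It answers their question on efficient estimation in the model where real observations are read digit by digit.
\end{enumerate}

\subsection{Identifiability and Sample Complexity}

Without further assumptions, slabs are forced when a whole segment of means is confused, but not when just two means are.

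\begin{theorem}[Identifiability]\label{thm:ident}\leavevmode
\begin{enumerate}[(a),leftmargin=*]
\item The fibers of $T(t,w)=w/(1+it)$ on $\R\times\mathbb{C}=\R^3$ are lines, no two of them parallel. The mean $0$ is identifiable, but the means $(\theta,0)$ and $(-\theta,0)$ give the same coarse distribution for every $\theta\in\R$.
\item Let $\cP$ be any convex partition and $v$ a unit vector. If $\cN_\cP(\mu+sv,I)$ is constant for $s$ in an interval of positive length, then the closure of $P(x)$ is a slab in direction $v$ for almost every $x$.
\end{enumerate}
\end{theorem}

The observation in (a) is the equilibrium $z_1+iz_2$ of the zero-sum game with payoff $\frac12z_1^2-\frac12z_2^2-tz_1z_2-w_1z_1+w_2z_2$. Its cell measures are proportional to $(1+t^2)\,dt$, which is not log-concave.

\begin{definition}[Log-Concave Partition]
A measure is \emph{log-concave} if it has a log-concave density with respect to Lebesgue measure on an affine subspace, possibly a point. A convex partition is \emph{log-concave} if $\lambda_y$ is log-concave for $q$-almost every $y$.
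\end{definition}

A cell does not determine its measure. The next result shows that a learner who sees only the cells can be helpless even for log-concave partitions.

\begin{theorem}[Unknown Partitions]\label{thm:unknown}
For every sufficiently large $R$ there is a family of log-concave partitions of $\R^3$ into segments and points, each $\Omega(1/R)$-information preserving at both means $\mu^\pm=(0,\pm R/2,0)$, with the following property. Any estimator that is given only $N\le e^{R^2/8}/100$ observed cells has error at least $R/2$ with probability at least $0.4$, for some partition in the family and one of the two means.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:three}. They show that Theorem~3.1 of \cite{KMZZZ26}, and the sample bound of their Theorem~3.2, do not hold for arbitrary convex partitions.

\subsection{Characterization and Algorithm for Log-Concave Partitions}

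For a convex $f\colon\R^d\to\R$, the \emph{gradient partition} reveals $\nabla f(x)$; points of non-differentiability are singletons. Taking $f(x)=\max_{a\in A}\{\langle x,a\rangle-c(a)\}$, this is the action chosen by an agent with an arbitrary compact action set $A$ and continuous cost $c$. Other examples are the ReLU, the direction $x/\norm{x}_2$, the projection onto a closed convex set, and the top eigenspace of a symmetric matrix.

\begin{theorem}[Log-Concave Partitions]\label{thm:lc}\leavevmode
\begin{enumerate}[(a),leftmargin=*]
\item A convex partition is log-concave if and only if, for almost every $y$, the likelihood $L_{y,\sigma}$ is log-concave for all $\sigma>0$.
\item Countable convex partitions and gradient partitions are log-concave.
\item For a log-concave partition, a mean $\mu^\star$ is not identifiable if and only if there is a unit vector $v$ with $x+\R v\subseteq P(x)$ for almost every $x$.
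\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:unknown}, an algorithm needs some access to the cell measures. As in \cite{KMZZZ26}, we use a sampling oracle. Ours takes $\mu$ and an observed $y$, and returns a draw from $\cN(\mu,I\mid y)$.

\begin{theorem}[Algorithm]\label{thm:alg}
Let $\cP$ be log-concave and $\alpha$-information preserving at $\mu^\star$, with $\norm{\mu^\star}_2\le D$. Given $\alpha$, $D$, and $\eps,\beta\in(0,1/2)$, one can compute $\widehat\mu$ with $\norm{\widehat\mu-\mu^\star}_2\le\eps$ with probability $1-\beta$, using
\[
M=\widetilde O\left(\Big(\frac{D}{\alpha^2}+\frac{d}{\alpha^4\eps^2}\Big)\log\frac1\beta\right)
\]
coarse samples, one oracle call per sample, and $\poly(M,d)$ arithmetic operations.
\end{theorem}

The proofs are in Appendix~\ref{app:lc}. The oracle's target is log-concave. It can therefore be implemented by standard samplers \cite{LV06}, given the affine hull of $\lambda_y$, its density, and the usual bounds on scale.

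\section{Overview of Main Proofs}\label{sec:overview}

The source of all the computational power is one planar map. Let $\Lambda(s)=\operatorname{dist}(s,2\Z)$ be the triangle wave, and let $\chi(z)=(-1)^{\lfloor z_1\rfloor+\lfloor z_2\rfloor}$ be the checkerboard coloring of $\R^2$.

\begin{lemma}[Checkerboard Map]\label{lem:checker}
For $a,a'\in(-1,1)$, the map
\[
F_{a,a'}(z)=\big(z_1+a\Lambda(z_2),\;z_2-a'\Lambda(z_1)\big)
\]
is a piecewise affine bijection of $\R^2$ with $\norm{F_{a,a'}(z)-z}_\infty\le1$. Its Jacobian determinant is $1+aa'\chi(z)$ almost everywhere.
\end{lemma}
\begin{proof}
The equation $F_{a,a'}(z)=w$ is equivalent to $z_2=w_2+a'\Lambda(z_1)$ together with $z_1=w_1-a\Lambda(w_2+a'\Lambda(z_1))$. The last right-hand side is a contraction in $z_1$, so there is exactly one solution. The other claims follow from $0\le\Lambda\le1$ and $\Lambda'(s)=(-1)^{\lfloor s\rfloor}$.
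\end{proof}

\subsection{Universality and Hardness (Theorems~\ref{thm:univ} and~\ref{thm:hard})}

\paragraph{Step I (Convex Partitions Can Multiply).}
Let $a,a'$ be hidden coordinates, let $w\in\R^2$ be fresh Gaussian coordinates, and reveal $z=F_{a,a'}^{-1}(w/\delta)$ for a tiny $\delta$. For fixed $z$, the equation $w=\delta F_{a,a'}(z)$ is linear in $(a,a',w)$, so the cell is convex. At scale $\delta$ the Gaussian density is nearly flat. Hence the only informative feature of $z$ is its color, a coin with mean $aa'$.

\paragraph{Step II (Private Computation).}
If many coins of mean $u^2$ all come up $+1$, then $u\in(-1,1)$ is close to $\pm1$, while its sign remains secret. This creates hidden bits. Hyperplanes impose correlations among such bits, and products reveal their parities. These operations suffice to evaluate a circuit while disclosing only its output.

\paragraph{Step III (Real Inputs).}
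The circuit can access a real coordinate $t$ only through coins of mean proportional to $t$. Averaging them gives inverse-polynomial accuracy, which is too weak for a reduction. Rejection sampling turns the error into Gaussian noise, up to an exponentially small discrepancy.

\paragraph{Step IV (Hardness).}
We apply universality to an injective statistic. It subtracts a large multiple of $\sign(y)$ from $y$ whenever $\sign(y)$ encodes the unique solution of a formula. No information is lost, yet when the mean encodes that solution, the observations can be produced without knowing it.

\subsection{Slabs and Log-Concavity (Theorems~\ref{thm:ident} and~\ref{thm:lc})}

If moving the mean along $v$ does not change the observations, then the cell is independent of $\langle v,x\rangle$. So a typical cell contains points arbitrarily far along $\pm v$ whose other coordinates stay bounded, and convexity yields a line in its closure. Log-concavity is what turns two confused means into a confused segment.

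For a gradient partition, two distributions with the same law of $\nabla f(x)$ are optimally transported to the same measure. Interpolating between them through this measure stays inside the cells, and entropy is concave along the interpolation. This gives log-concavity of the likelihood with no smoothness assumption on $f$.

\section{Conclusion}

Convex partitions can encode any efficiently computable coarsening. Mean estimation from them is therefore hard, even when almost no information is lost. The positive theory rests on log-concavity of the cell measures, which holds for countable convex partitions and for optimal choices, and can fail for equilibria.

Two questions seem natural. Does every convex partition that is not log-concave lead to hardness, once it is combined with products and hyperplane cuts? And can the sampling oracle for a gradient partition be replaced by evaluation access to $f$?

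\appendix

\section{Proof of Theorem~\ref{thm:univ} (Universality)}\label{app:univ}

\paragraph{Outline.}
We pass through an intermediate model of queries. We first realize every protocol in this model as a convex partition, and then design a protocol that reveals only $S(t+\eta g)$.

\begin{definition}[Protocol]
Let $\tau\in(-1,1)^n$ be a secret, and let $u$ be uniform on $(-1,1)^N$. A \emph{variable} is one of $\pm\tau_i$ or $\pm u_j$. A \emph{protocol} is a deterministic polynomial-time procedure that does not see $(\tau,u)$ and adaptively asks queries of two kinds.
\begin{enumerate}[leftmargin=*]
\item A \emph{threshold query} names an affine function $\ell$ with integer coefficients, and is told whether $\ell(u)\ge0$.
\item A \emph{product query} names two variables $(a,a')$, possibly equal, and receives a fresh coin with mean $aa'$.
\end{enumerate}
Every run makes the same number $Q$ of product queries. The \emph{transcript} $\Pi$ is the list of all answers.
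\end{definition}

\subsection{From Protocols to Convex Partitions}

\begin{lemma}\label{lem:realize}
Fix a protocol and a positive integer $R$. Let $m=N+2Q$, and let $\delta\le1/m$ be a power of $2$. There is an explicit partition of $\R^n\times\R^m$ into convex polyhedra with the following properties. Points with $\norm{t}_\infty\ge R$ are singletons. For $\norm{t}_\infty<R$ and $w\sim\cN(\nu,I)$, the label of $(t,w)$ is almost surely a triple $(c,\Pi,\zeta)$, and its law is within total variation $O(m\delta)$ of the following law:
\begin{enumerate}[(i),leftmargin=*]
\item $\delta c$ is distributed as $[w]_{2\delta}$;
\item independently, $\Pi$ is a transcript of the protocol on the secret $t/R$;
\item given these, $\zeta^1,\dots,\zeta^Q$ are independent, and $\zeta^r$ is uniform on the part of $[0,2)^2$ where $\chi$ equals the answer to the $r$-th product query.
\end{enumerate}
\end{lemma}

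\begin{proof}
\emph{Construction.} Split $w=(w^0,w^1,\dots,w^Q)$ with $w^0\in\R^N$ and $w^r\in\R^2$. Declare $(t,w)$ a singleton if $\norm{t}_\infty\ge R$ or if some coordinate of $w^0/\delta$ is an even integer. Otherwise put $\tau=t/R$ and write
\[
w^0/\delta=c^0+\mathbf 1+u,\qquad c^0\in(2\Z)^N,\quad u\in(-1,1)^N.
\]
Run the protocol on $(\tau,u)$. Answer threshold queries truthfully. Answer the $r$-th product query $(a_r,a_r')$ by $\chi(z^r)$, where $z^r=F_{a_r,a_r'}^{-1}(w^r/\delta)$. Write $z^r=c^r+\zeta^r$ with $c^r\in(2\Z)^2$ and $\zeta^r\in[0,2)^2$, so that $\chi(z^r)=\chi(\zeta^r)$. The label is $(c,\Pi,\zeta)$. It is computable in polynomial time, since inverting $F$ requires trying only $O(1)$ affine pieces.

\emph{Convexity.} A label fixes $c^0$, every $z^r$, and all the queries asked. Given $c^0$, each variable is an affine function of $(t,w)$. By induction over the queries and the injectivity of $F$, a point has this label exactly when it satisfies $\norm{\tau}_\infty<1$, $\norm{u}_\infty<1$, the recorded threshold inequalities, and
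\[
w^r/\delta=\big(z^r_1+a_r\Lambda(z^r_2),\;z^r_2-a'_r\Lambda(z^r_1)\big)\qquad(1\le r\le Q).
\]
All of these constraints are linear in $(t,w)$.

\emph{Law of the label.} Fix $t$. Up to a null set, $w\mapsto(c,u,\zeta)$ is a bijection onto $(2\Z)^m\times(-1,1)^N\times[0,2)^{2Q}$, and $(u,\zeta)$ determines $\Pi$. The values $a_r,a'_r$ depend only on $u$ and $\zeta^1,\dots,\zeta^{r-1}$. So we may change variables one block at a time. By Lemma~\ref{lem:checker}, the density of $(c,u,\zeta)$ is
\[
(2\delta)^m\varphi(w-\nu)\,p(u,\zeta),\qquad\text{where}\quad p(u,\zeta)=2^{-m}\prod_{r=1}^Q\big(1+a_ra_r'\chi(\zeta^r)\big).
\]
Under the probability density $p$, the vector $u$ is uniform. Given the past, $\chi(\zeta^r)$ is a coin with mean $a_ra'_r$, and $\zeta^r$ is uniform given its color. Let $B_c=\delta(c+[0,2)^m)$. The law in (i)--(iii) therefore arises from the density $p(u,\zeta)\int_{B_c}\varphi(x-\nu)\,dx$.

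For $x\in B_c$ we have $\norm{w-x}_\infty\le3\delta$. Hence
\[
|\varphi(w-\nu)-\varphi(x-\nu)|\le\varphi(x-\nu)\big(e^{Z(x)}-1\big),\qquad Z(x)=3\delta\norm{x-\nu}_1+\tfrac92m\delta^2.
\]
Integrate over $x\in B_c$, then against $p$, and sum over $c$. The two densities differ in $L_1$ by at most
\[
\E_{x\sim\cN(\nu,I)}\,e^{Z(x)}-1\le e^{3m\delta+9m\delta^2}-1=O(m\delta).\qedhere
\]
\end{proof}

\subsection{Private Evaluation of Circuits}

Let $\rho_k\in[1/2,1]$ be the mean of the density proportional to $(1+\rho^2)^k$ on $(0,1)$. It is a rational number computable in time $\poly(k)$.

\begin{lemma}\label{lem:private}
Let $G$ be a circuit of NAND gates, each of whose inputs has a tag in $\{0,1,\dots,n\}$. Let $v$ be a vector of independent coins in which an input with tag $i$ has mean $\rho_k\tau_i$, where $\tau_0=0$. In time $\poly(|G|,k,n)$ one can construct a protocol and polynomial-time algorithms $\Dec'$ and $\Sim'$ such that, for every secret $\tau$,
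\[
\Dec'(\Pi)\approx_\eps G(v)\qquad\text{and}\qquad\Sim'(G(v))\approx_\eps\Pi,\qquad\text{where }\eps=\poly(|G|,k)\,2^{-\Omega(k)}.
\]
\end{lemma}

\begin{proof}
We may assume that $k$ is large. We encode \emph{true} by $+1$, and call an error of size $\poly(|G|,k)2^{-\Omega(k)}$ \emph{negligible}.

\emph{Preparation.} Take an unused coordinate $u$ and ask the product query $(u,u)$ $k$ times. Call $u$ a \emph{token} if all answers are $+1$. This has probability
\[
\int_0^1\Big(\frac{1+\rho^2}{2}\Big)^kd\rho\ \ge\ \int_0^1\rho^k\,d\rho=\frac1{k+1}.
\]
A token has a uniform sign and an independent magnitude with density proportional to $(1+\rho^2)^k$. The magnitude is at most $3/4$ with probability at most $(k+1)(25/32)^k$.

A \emph{pair} is two tokens with $-1\le u-u'\le1$. A \emph{triple} is three tokens with $-1\le u_1+u_2+2u_3\le3$. Each condition is tested by two threshold queries. Suppose the magnitudes exceed $3/4$. Then the first condition says that the two signs agree. The second says that the signs satisfy $s_1+s_2+2s_3\in\{0,2\}$, that is, $s_3=\mathrm{NAND}(s_1,s_2)$. Each sign condition has probability $1/2$.

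An attempt to make a pair or a triple from unused coordinates thus succeeds with probability $\Omega(k^{-3})$. We need one pair per input and $k$ triples per gate. For each of these objects we make $k^4$ attempts and keep the first success, or the last attempt if all fail. Failure is negligible.

Given the answers so far, and barring failure, the kept objects are independent, and each has the law of an attempt conditioned on success. The threshold conditions differ from the sign conditions only on a negligible event. At a negligible cost in total variation, we may therefore assume the following:
\begin{itemize}[leftmargin=*]
\item the kept objects are independent of each other and of the answers so far;
\item the signs in each object are uniform subject to its sign condition;
\item all magnitudes are i.i.d.\ with density proportional to $(1+\rho^2)^k$, independently of the signs.
\end{itemize}

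\emph{Inputs.} We represent each wire of $G$ by a variable, whose sign is the \emph{value} of the wire. For an input with tag $0$, take a pair $(u,u')$ and use $u'$. For an input with tag $i\ge1$, take a pair $(u,u')$, ask the product query $(\tau_i,u)$ once, and use $eu'$, where $e$ is the answer. The token $u$ is never used again. If $s$ is the common sign of the pair, averaging over $|u|$ gives
\[
\Pr[e,s]=\tfrac14(1+es\rho_k\tau_i).
\]
So $e$ is uniform, and the value $es$ is an independent coin with mean $\rho_k\tau_i$. We identify the vector of input values with $v$.

\emph{Gates.} Process the gates in topological order. Consider a gate whose input wires are represented by $a_1,a_2$. For each of its $k$ triples $(u_1,u_2,u_3)$, ask each of the product queries $(a_1,u_1)$ and $(a_2,u_2)$ $k$ times. Select the first triple for which both batches of answers have a positive sum, or the last triple if there is none. Its token $u_3$ represents the output wire.

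\emph{Outputs.} For each output wire $a$ of $G$, ask whether $a\ge0$. Write $\Pi=(\Pi_0,o)$, where $o$ lists these last answers.

\emph{Correctness.} Call $\sign(a_1u_1)$ and $\sign(a_2u_2)$ the \emph{masks} of a triple. Before the triple is used, its signs $s_1,s_2$ are uniform and independent of $v$, of all magnitudes, and of all earlier wire values, masks, and answers. The same is then true of its masks. So, outside a negligible event, every gate has a triple with both masks $+1$. Also outside a negligible event, all magnitudes exceed $3/4$ and, by Hoeffding's inequality, the sum of each batch has the sign of its mask. In that case each selected triple has $s_j=\sign(a_j)$ for $j=1,2$, so $s_3$ is the correct value of the gate. Thus $o=G(v)$, and we set $\Dec'(\Pi)=o$.

\emph{Privacy.} Each answer at a gate is a coin whose mean is a mask times two magnitudes. The earlier answers determine which magnitudes these are, and the first token of a pair is never involved. Hence $\Pi_0$ is a fixed randomized function of the preparation answers, the signs $e$, the masks, and the magnitudes of the other tokens. By the above, this collection is independent of $v$, and its law does not depend on $\tau$. The same holds for $\Pi_0$.

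So $\Sim'(o)$ can run the protocol on the secret $\tau=0$, stop before the output queries, and append $o$. Sampling $u$ and the coins to $\poly(|G|,k)$ bits adds a negligible error.
\end{proof}

\subsection{From Coins to a Gaussian}

\begin{lemma}\label{lem:gauss}
Given positive integers $R$, $1/\eta$, $b$, and $k$, one can construct in time $\poly(R,1/\eta,b,k)$ a circuit with the following property. Let $t\in(-R,R)$, and feed the circuit independent fair coins and independent coins of mean $\rho_kt/R$. Then its output is within total variation $2^{-k}$ of $\langle t+\eta g\rangle_b$, where $g\sim\cN(0,1)$.
\end{lemma}

\begin{proof}
Let the integer $L$ be a large constant multiple of $k+\lceil\log(R/\eta)\rceil$. An \emph{estimate} is $R/\rho_k$ times the average of $128L^3R^2/\eta^2$ fresh biased coins. It has mean $t$ and absolute value at most $2R$. By Hoeffding's inequality, it is within $\eta/(4L)$ of $t$ except with probability $2e^{-L}$.

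Draw an estimate $t_0$ and condition on it. We may assume that $\theta:=(t-t_0)/\eta$ satisfies $|\theta|\le1/(4L)$. Repeat the following round until it accepts. Draw $\xi$ from $\cN(0,1)$ conditioned on $[-L,L]$, draw $J\sim\mathrm{Poisson}(1)$, and draw fresh estimates $t_1,\dots,t_J$. Let $p_j$ be $\frac12+\xi(t_j-t_0)/\eta$ clipped to $[0,1]$. Accept with probability $\prod_{j\le J}p_j$, and then output $\langle t_0+\eta\xi\rangle_b$.

No clipping occurs when $|t_j-t|\le\eta/(4L)$, and clipping never changes a value by more than $4RL/\eta$. Thus $\bar p:=\E[p_j\mid\xi]$ equals $\frac12+\xi\theta$ up to an error $\eps_0=8RLe^{-L}/\eta$. The acceptance probability given $\xi$ is
\[
\E\big[\bar p^{\,J}\big]=e^{\bar p-1}=e^{\xi\theta-1/2\pm\eps_0},
\]
and it is at least $1/e$. The accepted $\xi$ therefore has density proportional to $\varphi(\xi-\theta)e^{\pm\eps_0}$ on $[-L,L]$. Its law is within $2^{-\Omega(L)}$ of $\cN(\theta,1)$, so the law of $t_0+\eta\xi$ is within $2^{-\Omega(L)}$ of $\cN(t,\eta^2)$.

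Capping both $J$ and the number of rounds at $L$ costs $2^{-\Omega(L)}$. So does working with $\poly(L,b)$ bits of precision, because $\xi$ has a bounded density. The result is an algorithm with polynomial worst-case running time, which we convert into a circuit.
\end{proof}

\subsection{Putting It Together}

Let $G$ consist of $n$ copies of the circuit from Lemma~\ref{lem:gauss}, followed by $C$, all written with NAND gates. Give the tag $i$ to the biased inputs of the $i$-th copy, and the tag $0$ to all fair inputs. For the secret $\tau=t/R$ we have $G(v)\approx_{n2^{-k}}S(t+\eta g)$.

Since $|G|\le\poly(|C|,R,1/\eta,k)$, a choice $k=O(\kappa+\log(|C|R/\eta))$ makes both $n2^{-k}$ and the error in Lemma~\ref{lem:private} at most $2^{-\kappa}/3$. Apply Lemma~\ref{lem:realize} to the resulting protocol. Take $\delta$ to be a power of $2$ that is a small constant multiple of $2^{-\kappa}/d$, where $d=n+m$, and set $h=2\delta$.

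Define $\Dec(c,\Pi,\zeta)=(\Dec'(\Pi),\delta c)$. On input $(o,\bar w)$, the algorithm $\Sim$ sets $c=\bar w/\delta$ and $\Pi=\Sim'(o)$. It then draws $\zeta$ as in Lemma~\ref{lem:realize}(iii), producing its uniform digits on demand. For fixed $t$, the two components of $Y$ are independent. Both claims now follow by adding the three errors. \qed

\section{Proof of Theorem~\ref{thm:hard} (Hardness)}\label{app:hard}

Information preservation is a multiplicative statement about arbitrarily close means, while Theorem~\ref{thm:univ} has an additive error. The next lemma bridges the two.

\begin{lemma}\label{lem:interp}
Let $\psi(\mu)=\E_{x\sim\cN(\mu,I)}\,\omega(x)$ with $|\omega|\le2$. If $|\psi|\le\eps\le1$ on all of $\R^d$, then
\[
|\psi(\mu)-\psi(\mu')|\le4\sqrt\eps\,\min\{1,\norm{\mu-\mu'}_2\}.
\]
\end{lemma}
\begin{proof}
Along a unit vector $v$, the second derivative of $\psi$ is $\E[\omega(\mu+g)(\langle v,g\rangle^2-1)]$, which is at most $4$ in absolute value. Taylor's formula with step $\sqrt\eps$ gives $\sqrt\eps\,|\partial_v\psi|\le2\eps+2\eps$. For distances above $1$, use $|\psi|\le\eps$.
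\end{proof}

By \cite{VV86}, $\NP=\RP$ follows if a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of any formula that has exactly one. Fix such a formula.

\paragraph{The Partition.}
Encode assignments in $\{\pm1\}^n$ by a code that can be encoded, and decoded from $n/50$ errors, in polynomial time \cite{For66}. By padding, we take $n$ large, and between the size of the formula and a polynomial in that size. Let $s^\star$ be the codeword of the satisfying assignment. Whether a given $s$ equals $s^\star$ can be tested in polynomial time without knowing $s^\star$.

Put $b=\kappa=n$, $R=2n$, and $\eta=1/n$. With $\bar y=\langle y\rangle_b$ and $s=\sign(\bar y)$, define
\[
S(y)=\begin{cases}(1,\ \bar y-ns)&\text{if }s=s^\star,\\(0,\ \bar y)&\text{otherwise.}\end{cases}
\]
This statistic has a polynomial-size circuit, and $S(y)$ determines $\bar y$. Let $\cP$ be the partition from Theorem~\ref{thm:univ}. Its dimension satisfies $d\le n^{1/c}$ for an absolute constant $c>0$.

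\paragraph{Information Preservation.}
We map each cell to a random point $\widehat x\in\R^d$; this map need not be efficient. A singleton $(t,w)$ is mapped to $(t+\eta g,w)$. For any other cell, we apply $\Dec$, recover $\bar y$ from the first component, and add uniform noise on the grid cubes of $\bar y$ and $[w]_h$. If the recovery fails, we output $0$.

Rounding a one-dimensional Gaussian of variance $\sigma^2$ to mesh $h'$ and adding uniform noise on $[0,h')$ changes its law by at most $h'/\sigma$. Clipping at $\pm2^n$ has probability $2^{-\Omega(n)}$ when $\norm{t}_\infty<R$. Conditioning on $t$ and applying Theorem~\ref{thm:univ}, we find that for \emph{every} mean $\mu$, the law of $\widehat x$ is within $\eps=2^{-\Omega(n)}$ of
\[
\cN(\mu,\Sigma),\qquad\Sigma=\operatorname{diag}\big((1+\eta^2)I_n,\ I_m\big).
\]
Fix $\mu,\mu'$ at distance $r$, and let $A$ be a set attaining the total variation distance between $\cN(\mu,\Sigma)$ and $\cN(\mu',\Sigma)$. By the concavity of $\Delta$, this distance is at least $\Delta(r)/\sqrt{1+\eta^2}$. Since $\Sigma\succeq I$, the function
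\[
\psi(\theta)=\Pr\nolimits_{x\sim\cN(\theta,I)}[\widehat x\in A]-\cN(\theta,\Sigma)(A)
\]
has the form required by Lemma~\ref{lem:interp}. The data processing inequality now gives
\[
\tv\big(\cN_\cP(\mu,I),\cN_\cP(\mu',I)\big)\ \ge\ \Big(\frac1{\sqrt{1+\eta^2}}-12\sqrt\eps\Big)\Delta(r)\ \ge\ \Big(1-\frac1n\Big)\Delta(r)\ \ge\ (1-d^{-c})\Delta(r).
\]

\paragraph{Simulating the Samples.}
Let $\mu^\star=(ns^\star,0)$ and $D=\lceil n^{3/2}\rceil$. Draw $(t,w)\sim\cN(\mu^\star,I)$ and write $t+\eta g=ns^\star+\xi$. Then $\xi\sim\cN(0,(1+\eta^2)I)$ and $w\sim\cN(0,I)$ are independent. Except with probability $2^{-\Omega(n)}$, we have $\norm{t}_\infty<R$ and $\norm{\xi}_\infty<n/2$, and then $S(t+\eta g)=(1,\langle\xi\rangle_b)$. Averaging Theorem~\ref{thm:univ} over $t$ yields
\[
P(t,w)\ \approx_{2^{-\Omega(n)}}\ \Sim\big((1,\langle\xi\rangle_b),[w]_h\big).
\]
The right-hand side does not involve $s^\star$, and it can be sampled in polynomial time with error $2^{-n}$.

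Run the supposed learner on simulated samples. It reads $\poly(n)$ of them, so it returns $\widehat\mu$ with $\norm{\widehat\mu-\mu^\star}_2\le D/10$ with probability $2/3-o(1)$. Each of the first $n$ coordinates with a wrong sign contributes at least $n^2$ to the squared error. Hence at most $(D/10)^2/n^2\le n/50$ signs are wrong, and decoding yields the satisfying assignment. \qed

\section{Proofs of Theorems~\ref{thm:ident} and~\ref{thm:unknown} (Identifiability and Unknown Partitions)}\label{app:three}

\subsection{Skew Lines}

The fiber over $z\in\mathbb C$ is the line $\{(t,(1+it)z):t\in\R\}$. Its direction $(1,iz)$ is different for each $z$. Under the mean $(\theta,0)$, rotation invariance shows that the law of $T$ given $t$ is $\cN(0,I_2/(1+t^2))$. The law of $t^2$ is the same for $\theta$ and $-\theta$, so these two means are confused.

Now suppose that $(\theta,\nu)$ is confused with $0$. We have $\E T=\nu\,\E(1+it)^{-1}$, and the second factor has positive real part. Hence $\nu=0$. Then
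\[
\E|T|^2=2\,\E(1+t^2)^{-1}=2\int_0^1\Pr[t^2<1/s-1]\,ds.
\]
This is uniquely maximized at $\theta=0$, which proves Theorem~\ref{thm:ident}(a). \qed

\subsection{From Confused Segments to Slabs}

A closed convex set that contains a line is a slab in the direction of that line. So Theorem~\ref{thm:ident}(b) follows from the next lemma, after moving $\mu$ to one end of the segment.

\begin{lemma}\label{lem:segment}
Suppose $\cN_\cP(\mu+sv,I)=\cN_\cP(\mu,I)$ for all $s\in[0,s_0]$, where $s_0>0$ and $\norm{v}_2=1$. Then, for almost every $y$, the closed convex hull $K_y$ of the support of $\lambda_y$ is a slab in direction $v$.
\end{lemma}
\begin{proof}
Write $x\sim\cN(\mu,I)$ as $x=\mu+\tau v+\xi$ with $\xi\perp v$. For every Borel set $B$ of labels, the hypothesis says that
\[
\E\big[\mathbf 1_B(T(x))\,e^{s\tau}\big]=\Pr[T(x)\in B]\,e^{s^2/2}\qquad(0\le s\le s_0).
\]
Both sides are entire in $s$, so they also agree for imaginary $s$. Thus $\tau$ is independent of $T(x)$.

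For $j\in\Z$, let $x_j(y)=\E[x\mid T(x)=y,\ \tau\in[j,j+1]]\in K_y$. Write $x_j=\mu+\tau_jv+\xi_j$ with $\xi_j\perp v$, so that $\tau_j\in[j,j+1]$. Conditioning on $\tau\in[j,j+1]$ changes neither the law of $y$ nor the law of $\xi$. Hence $\E_y\norm{\xi_j(y)}_2\le\E\norm{\xi}_2\le\sqrt d$.

By Fatou's lemma, for almost every $y$, the vectors $\xi_j(y)$ stay bounded along some sequence $j\to+\infty$ and along some sequence $j\to-\infty$. Along these sequences $x_j/|j|$ tends to $v$ and to $-v$. So both $v$ and $-v$ are recession directions of the closed convex set $K_y$.
\end{proof}

\subsection{Lower Bound for Unknown Partitions}

Write $x=(s,t,w)\in\R^3$, and let $\delta=e^{-R^2}$. The family is indexed by sequences of phases $\theta_j\in[0,2)$, $j\in\Z$. Points with $|t|\ge R$ are singletons. The other cells are the segments
\[
\Big\{\Big(s,\ t,\ \delta\big(z+\tfrac tR\Lambda(z+\theta)\big)\Big):|t|<R\Big\},\qquad s,z\in\R,\quad\theta=\theta_{\lfloor s/\delta\rfloor}.
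\]
For fixed $s,t$, the last coordinate is an increasing bijection in $z$, with derivative $\delta(1+\frac tR\Lambda'(z+\theta))$. So this is a partition. The cell measures on the segments are proportional to $(1\pm t/R)\,dt$, so it is log-concave.

Let the mean be $\mu=(\mu_1,\mu_2,\mu_3)$. We have $|w-\delta z|\le\delta$. Hence, given $s$ and $t\in(-R,R)$, the density of $z$ is within $O(\delta)$ in $L_1$ of
\begin{equation}\label{eq:zdensity}
\delta\varphi(\delta z-\mu_3)\Big(1+\frac tR\Lambda'(z+\theta)\Big).
\end{equation}

\paragraph{Information Preservation.}
Let $\clip$ denote clipping to $[-1,1]$. For a fixed partition, consider three statistics of the cell. On a segment they are $\clip(s)$, $\Lambda'(z+\theta)$, and $\clip(\delta z)$. On a singleton they are $\clip(s)$, $\sign(t)$, and $\clip(w)$.

Integration by parts gives $\int\delta\varphi(\delta z-\mu_3)\Lambda'(z+\theta)\,dz=O(\delta)$. By \eqref{eq:zdensity}, the expectations of the three statistics are therefore within $O(\delta)$ of
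\[
\E\clip(s),\qquad\E\clip(t/R),\qquad\E\clip(w),
\]
uniformly in $\mu$. These are increasing functions of $\mu_1$, $\mu_2$, and $\mu_3$, respectively. Each has derivative $\Omega(1/R)$ within distance $1$ of the corresponding coordinate of $\mu^\pm$. So if $\norm{\mu-\mu^\pm}_2=r$, one of them differs between $\mu$ and $\mu^\pm$ by $\Omega(\min\{1,r\}/R)$. By Lemma~\ref{lem:interp}, the error terms change this difference by only $O(\sqrt\delta\min\{1,r\})$. Hence the coarse distributions are at distance $\Omega(\Delta(r)/R)$.

\paragraph{Indistinguishability.}
Choose the phases independently and uniformly, and let the mean be $\mu^\pm$. Except with probability $N^2\delta$, the $N$ samples have distinct values of $\lfloor s/\delta\rfloor$. At this cost we may give every sample its own independent phase. Each sample has $|t|\ge R$ with probability at most $2e^{-R^2/8}$.

As a set, a segment is a function of $(s,z,\Lambda(z+\theta))$. For fixed $z$, the map $\theta\mapsto-\theta-2z\pmod2$ preserves the uniform law and the value $\Lambda(z+\theta)$, and it reverses the sign of $\Lambda'(z+\theta)$. So the term of \eqref{eq:zdensity} that contains $t$ contributes nothing to the law of the segment.

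It follows that the laws of the $N$ observed cells under $\mu^+$ and $\mu^-$ are within
\[
2N^2\delta+N\big(4e^{-R^2/8}+O(\delta)\big)\le0.05
\]
in total variation. The two means are at distance $R$. Averaged over the sign and the phases, any estimator therefore has error at least $R/2$ with probability at least $0.475$. Some sign and some phases achieve at least $0.4$. \qed

\section{Proofs of Theorems~\ref{thm:lc} and~\ref{thm:alg} (Log-Concave Partitions)}\label{app:lc}

\subsection{Log-Concavity of the Likelihood}

If $\lambda_y$ is log-concave, then $L_{y,\sigma}$ is a marginal of a log-concave function, and so it is log-concave \cite{Pre73}.

Conversely, suppose $L_{y,\sigma}=\lambda_y*\varphi_\sigma$ is log-concave for all $\sigma$, and fix $\eps>0$. As $\sigma\to0$, the finite measures $e^{-\eps\norm{x}_2^2}L_{y,\sigma}(x)\,dx$ converge weakly to $e^{-\eps\norm{x}_2^2}\lambda_y$. This follows from dominated convergence, because $\lambda_y$ has polynomial growth. Weak limits of log-concave probability measures are log-concave \cite{Bor74}. Hence $\lambda_y$ has a density $p$ on the affine hull of its support, and $e^{-\eps\norm{x}_2^2}p(x)$ is log-concave for every $\eps>0$. Letting $\eps\to0$ proves Theorem~\ref{thm:lc}(a). \qed

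\subsection{Gradient Partitions}

In a countable convex partition, almost every point lies in a cell of positive volume, where $\lambda_y$ is a multiple of Lebesgue measure. For gradient partitions we use the following form of McCann's displacement convexity \cite{McC97}. Here $H$ is differential entropy, and ``optimal'' refers to the quadratic cost.

\begin{fact}[{\cite[Proposition 9.3.9]{AGS08}}]\label{fact:ags}
Let $\rho,\pi_0,\pi_1$ be probability densities on $\R^d$ with finite second moments and finite entropy. There is a coupling $(a,x_0,x_1)$ of them such that $(a,x_0)$ and $(a,x_1)$ are optimal couplings and $H(\frac{x_0+x_1}2)\ge\frac12(H(x_0)+H(x_1))$.
\end{fact}

\emph{The cells are convex.} Suppose $\nabla f(x_0)=\nabla f(x_1)=a$. Then $f$ is affine on $[x_0,x_1]$. Let $a'$ be a subgradient at an interior point of this segment. The function $f-\langle a',\cdot\rangle$ is affine on the segment and has a global minimum inside it, so it is also minimized at $x_0$. Hence $a'=a$, and $f$ has gradient $a$ on the whole segment.

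\emph{The likelihood is log-concave.} Fix $\sigma$, $\mu_0$, $\mu_1$, and $\mu_{1/2}=(\mu_0+\mu_1)/2$. Write $L_i(a)=L_{a,\sigma}(\mu_i)$ and $\cN_i=\cN(\mu_i,\sigma^2I)$. Let $B\subset\R^d$ be a bounded set of gradients with $q(B)>0$, on which the three functions $\log L_i$ are bounded. Put $\rho=q(\cdot\mid B)$, and for $i=0,1$ define
\[
\pi_i(dx)=\frac{\mathbf 1_B(\nabla f(x))}{q(B)\,L_i(\nabla f(x))}\,\cN_i(dx).
\]
The map $\nabla f$ pushes $\pi_i$ to $\rho$, and $\KL(\pi_i\|\cN_i)=-\log q(B)-\E_\rho\log L_i$. Each $\pi_i$ has a bounded density with respect to a Gaussian, so it has finite second moment and finite entropy.

Apply Fact~\ref{fact:ags} to $\rho*\varphi_{1/j}$, $\pi_0$, and $\pi_1$, and let $\pi_{1/2}$ be the law of $(x_0+x_1)/2$. For $x\sim\pi$ we have $\KL(\pi\|\cN_i)=-H(x)+\E\norm{x-\mu_i}_2^2/(2\sigma^2)+\mathrm{const}$. The convexity of the squared norm then gives
\begin{equation}\label{eq:klconvex}
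\KL(\pi_{1/2}\|\cN_{1/2})\le\tfrac12\KL(\pi_0\|\cN_0)+\tfrac12\KL(\pi_1\|\cN_1).
\end{equation}
The couplings are tight, so we may pass to a weak limit along a subsequence of $j\to\infty$. Optimality is preserved in the limit \cite[Proposition 7.1.3]{AGS08}, and so is \eqref{eq:klconvex}, by lower semicontinuity. Now $a\sim\rho$.

By Brenier's theorem \cite{Bre91}, the only optimal coupling of $\rho$ and $\pi_i$ is the one with $a=\nabla f(x_i)$. Since the cells are convex, $\nabla f(\frac{x_0+x_1}2)=a$ as well. So $\nabla f$ pushes $\pi_{1/2}$ to $\rho$, and data processing gives
\[
\KL(\pi_{1/2}\|\cN_{1/2})\ge-\log q(B)-\E_\rho\log L_{1/2}.
\]
With \eqref{eq:klconvex}, this shows that $\E_\rho[2\log L_{1/2}-\log L_0-\log L_1]\ge0$ for every such $B$. Hence $L_{1/2}^2\ge L_0L_1$ almost everywhere. Apply this to all rational $\sigma,\mu_0,\mu_1$ and use continuity. Then $L_{a,\sigma}$ is log-concave for all $\sigma$, for almost every $a$, and Theorem~\ref{thm:lc}(b) follows from part (a). \qed

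\subsection{The Slab Characterization}

If $x+\R v\subseteq P(x)$ for almost every $x$, then $T(x+v)=T(x)$ almost everywhere. So $\mu^\star$ and $\mu^\star+v$ are confused.

Conversely, suppose $\mu^\star$ and $\mu^\star+s_0v$ are confused, where $s_0>0$ and $v$ is a unit vector. Their likelihoods agree for almost every $y$. By log-concavity, $L_y(\mu^\star+sv)\ge L_y(\mu^\star)$ for $s\in[0,s_0]$. Both sides integrate to $1$ against $q$, so they are equal almost everywhere, and Lemma~\ref{lem:segment} applies.

Since $\lambda_y$ is log-concave, it has the same null sets as the Lebesgue measure of dimension $\dim K_y$ on $K_y$. As $K_y$ is a slab, translation by $v$ preserves these null sets. Almost every point of $K_y$ lies in the cell. So, for $\lambda_y$-almost every $x$, all the points $x+jv$ with $j\in\Z$ lie in the cell, and by convexity so does $x+\R v$. Integrating over $y$ proves Theorem~\ref{thm:lc}(c). \qed

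\subsection{Stochastic Gradient Descent}

As in \cite{KMZ25,KMZZZ26}, we restart SGD on the negative log-likelihood and obtain growth from Pinsker's inequality. We bound the gradients through smoothness.

\paragraph{Growth.}
Let $\ell_y=-\log L_y$. Differentiating under the integral sign gives
\[
\nabla\ell_y(\mu)=\mu-\E_{\cN(\mu,I\mid y)}[x],\qquad\nabla^2\ell_y(\mu)=I-\operatorname{Cov}_{\cN(\mu,I\mid y)}[x].
\]
By Theorem~\ref{thm:lc}(a), $\ell_y$ is convex. So both the Hessian and the covariance lie between $0$ and $I$. With $y\sim\cN_\cP(\mu^\star,I)$, put
\[
\cL(\mu)=\E_y[\ell_y(\mu)-\ell_y(\mu^\star)]=\KL\big(\cN_\cP(\mu^\star,I)\,\|\,\cN_\cP(\mu,I)\big).
\]
Let $\Gamma(r)=\frac29\alpha^2\min\{r,r^2\}$. Then $\cL(\mu)\ge\Gamma(\norm{\mu-\mu^\star}_2)$. For distances up to $1$, this follows from Pinsker's inequality and information preservation. For larger distances it follows by convexity.

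\paragraph{Second Moment.}
Given $\mu$, take a fresh sample $y$, draw $x\sim\cN(\mu,I\mid y)$, and let $g=\mu-x$. By convexity, $\langle\E g,\mu-\mu^\star\rangle\ge\cL(\mu)$. The tower property and Jensen's inequality give $\E_y\nabla\ell_y(\mu^\star)=0$ and $\E_y\norm{\nabla\ell_y(\mu^\star)}_2^2\le d$. Since $\ell_y$ is convex and $1$-smooth,
\[
\norm{\nabla\ell_y(\mu)-\nabla\ell_y(\mu^\star)}_2^2\le2\big(\ell_y(\mu)-\ell_y(\mu^\star)-\langle\nabla\ell_y(\mu^\star),\mu-\mu^\star\rangle\big).
\]
The right-hand side has expectation $2\cL(\mu)$. The conditional covariance has trace at most $d$, so $\E\norm{g}_2^2\le3d+4\cL(\mu)$.

\paragraph{One Stage.}
Suppose $\norm{\mu_0-\mu^\star}_2\le r$, and iterate $\mu_{k+1}=\mu_k-\gamma g_k$ with a step size $\gamma\le1/4$. The bounds above give
\[
\E\norm{\mu_{k+1}-\mu^\star}_2^2\le\E\norm{\mu_k-\mu^\star}_2^2-\gamma\,\E\cL(\mu_k)+3d\gamma^2.
\]
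So the average $\bar\mu$ of $\mu_0,\dots,\mu_{K-1}$ satisfies $\E\cL(\bar\mu)\le r^2/(\gamma K)+3d\gamma$. With $\Gamma=\Gamma(r/6)$, choose
\[
\gamma=\min\Big\{\frac14,\frac{\Gamma}{24d}\Big\},\qquad K=\Big\lceil\frac{8r^2}{\gamma\Gamma}\Big\rceil=O\Big(\frac r{\alpha^2}+\frac{d}{\alpha^4}\max\{1,r^{-2}\}\Big).
\]
Then $\E\cL(\bar\mu)\le\Gamma/4$. By Markov's inequality, $\norm{\bar\mu-\mu^\star}_2\le r/6$ with probability at least $3/4$.

Run $O(\log(1/\beta'))$ independent copies, and keep an output that is within $r/3$ of more than half of the outputs. With probability $1-\beta'$, more than half of the outputs are within $r/6$ of $\mu^\star$. In that case such an output exists, and it is within $r/2$ of $\mu^\star$.

\paragraph{All Stages.}
If $D\le\eps$, output $0$. Otherwise start from $0$ with $r=D$, and run $J=\lceil\log_2(D/\eps)\rceil$ stages with $\beta'=\beta/J$, halving $r$ each time. The sum of $K$ over the stages is $O(D/\alpha^2+d(J+\eps^{-2})/\alpha^4)$. This proves Theorem~\ref{thm:alg}. \qed

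\end{document}
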